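# A Representer Theorem for ℓ₁ Regularization With Infinitely Many Stationary Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*— Known representer theorems for ℓ₁ regularization bound the number of atoms in a solution by the number of measurements. They give no information when a signal is sampled along an entire line or lattice. The natural replacement, that the density of atoms is at most the density of measurements, is false in ℓ₁(ℤ). We prove it for stationary ergodic data, provided that the measurement kernel is summable and has a summable left inverse on the unpenalized component. Every minimizer of the mean ℓ₁ cost is then the average, over an independent dither, of minimizers with the same measurements and an average of at most M − N₀ atoms per cell. Here M and N₀ count the measurements and the unpenalized variables of one cell, and M can be lowered to the rank per cell of the system. The cells may be indexed by any countable group, and the dictionary may be discrete or continuous. Minimizers exist under the usual continuity hypothesis. The case of one cell gives the finite representer theorem with its best known bound. For every convolution system on ℤᵈ that meets these hypotheses and has finitely many atoms per cell, Gaussian data attain our bound.**

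***Index Terms*— Sparsity, representer theorem, ℓ₁-norm minimization, stationary processes, rate of innovation, splines.**

## I. Introduction

The use of ℓ₁ regularization in linear inverse problems is supported by a counting principle: a solution needs no more atoms than there are measurements. Unser, Fageot, and Gupta [1, Theorem 19] established it for sequences penalized by $\|\mathrm Lf\|_{\ell_1}$, where L has a null space of finite dimension $N_0$. With $M$ measurements, the extreme points of the solution set are discrete L-splines with at most $M$ knots.

The principle has roots in moment problems and spline interpolation [2], [3]. It has since been extended to the continuous domain [4], [5] and to general convex regularizers [6]–[8]. The best general count is $M-N_0$; see [4, Theorem 2] and [6, Corollaries 1 and 2]. All of these results require finitely many measurements, and their proofs come down to the linear dependence of $M+1$ vectors in $\mathbb R^M$.

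This leaves out a basic acquisition model, in which a signal is filtered and then sampled on an infinite grid. One would like to know that the rate of innovation [9] of the reconstruction, counted here as knots per unit length, need not exceed the sampling rate. The difficulty is that a filter of infinite support couples every atom to infinitely many samples. A nonzero perturbation of finitely many atoms that preserves all the samples may then fail to exist.

Our main result, Theorem 7, removes the restriction to finitely many measurements for stationary ergodic problems with summable, well-posed kernels. It describes every solution as an average of sparse ones. The sparse solutions are exactly feasible and exactly optimal, and they are shift-equivariant functions of the data and of an i.i.d. dither. Examples show that neither stationarity nor dither can simply be omitted. For finitely many measurements, we recover the known bound; the infinite case is, to our knowledge, new.

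The closest earlier result with infinitely many constraints that we know is that of Bowen, Kun, and Sabok [10]. They study extreme points and roundings of measurable fractional matchings on hyperfinite graphs, where the constraints are local. Our proof borrows several ideas from elsewhere:

- Rounding by a Brownian motion in the kernel of the constraints is due to Lovett and Meka [11].
- Rescaling the coordinates by the current point is Dikin's affine scaling [12].
- Nam, Sly, and Zhang [13] used infinite systems of stochastic differential equations to construct equivariant functions of i.i.d. noise. See also [14], which realizes invariant determinantal processes as such functions. The projections in our Lemma 4 are the kernels of determinantal measures [15] under an external field.

What we add is a diffusion that preserves infinitely many nonlocal constraints exactly and eliminates atoms at a rate given by the dimension of their kernel.

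Section II recalls the finite theorem and shows that its direct extension fails. Section III constructs the diffusion when each cell has finitely many atoms. Section IV proves the representer theorem, establishes its sharpness, and applies it to splines.

## II. Motivation: Finitely Versus Infinitely Many Measurements

### A. Finitely Many Measurements

By [1, Theorem 17], each sequence in the native space $\ell_{1,\mathrm L}(\mathbb Z)$ has a unique expansion
$$f=\mathrm L_{\boldsymbol\phi}^{-1}w+\sum_{n=1}^{N_0}b_np_n,\qquad w=\mathrm Lf\in\ell_1(\mathbb Z).$$
Here $\mathrm L_{\boldsymbol\phi}^{-1}$ is a right inverse of L and the $p_n$ form a basis of its null space. A bounded measurement operator thus takes the form
$$\mathrm Hf=\sum_{s\in\mathbb Z}A(s)w[s]+Bb,$$
with $A:\mathbb Z\to\mathbb R^M$ bounded. The hypotheses of [1, Theorem 19] make $B$ injective. For a compact convex set $\mathcal C\subset\mathbb R^M$, the problem reads
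$$\min_{w,b}\|w\|_{\ell_1}\quad\text{s.t.}\quad Aw+Bb\in\mathcal C.\tag{1}$$

Boundedness alone does not give the existence of a minimizer, although [1] states it under that hypothesis. For $N_0=0$, $A(s)=1-1/(|s|+2)$, and $\mathcal C=\{1\}$, the infimum equals 1 and is not attained. One needs a condition such as the weak\* continuity assumed in [4]. We therefore treat existence separately from the form of the solutions.

### B. Infinitely Many Measurements in ℓ₁(ℤ)

Suppose that we observe one out of every $Q$ samples of a filtered sequence. One might expect a solution whose support has density at most $1/Q$. The following example, proved in Appendix A, rules this out.

**Proposition 1.** *Let $Q\ge2$ and $h[n]=e^{-n^2}/c[n]$, where $c[n]=\sum_{m\in\mathbb Z}e^{-(n+Qm)^2}$. Let $f_0\in\ell_1(\mathbb Z)$ be nonnegative, with $f_0[n]=O(\exp(-e^{2Qn}))$ as $n\to+\infty$. Then $f_0$ is the only solution of*
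$$\min_{f\in\ell_1(\mathbb Z)}\|f\|_{\ell_1}\quad\text{s.t.}\quad(h*f)[Qm]=(h*f_0)[Qm]\ \text{ for all }m\in\mathbb Z.$$

The unique solution can thus have no zero entry, or be the indicator of an arbitrarily long interval, however low the sampling rate. A bound on the density requires a hypothesis on the data. We shall see that stationarity suffices.

## III. Analysis for Finite Dictionaries

### A. Preliminaries

Let $\Gamma$ be a countable group with identity $o$. We call its elements *cells*; the main examples are $\Gamma=\mathbb Z^d$ and $\Gamma=\{o\}$. Let $\Gamma$ act on a probability space by measure-preserving maps. Ergodicity is not assumed in this section. Statements about random objects hold almost surely (a.s.).

**Definition 2 (Stationarity and Summability).** A random field $(u[k])_{k\in\Gamma}$ is *stationary* if $u[gk](g\omega)=u[k](\omega)$ for all $g,k\in\Gamma$. A random block matrix $(T[m,k])_{m,k\in\Gamma}$ is *stationary* if $T[gm,gk](g\omega)=T[m,k](\omega)$. It is *summable* if it is stationary and
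$$|T[m,k]|\le\alpha[m^{-1}k]$$
for some deterministic $\alpha\in\ell_1(\Gamma)$.

Summable matrices are closed under products, act on integrable stationary fields, and are bounded on $\ell_2$ by Schur's test.

We use the standard von Neumann dimension (see, e.g., [16]) and recall what is needed. A *stationary operator* is a stationary matrix whose operator norm on $\ell_2$ has a deterministic bound. Set
$$\tau(T)=\mathbb E\operatorname{tr}T[o,o],\qquad\|T\|_\tau^2=\tau(T^*T)=\sum_{k}\mathbb E\|T[k,o]\|_{\rm F}^2.$$
Since $T[k,o]$ and $T[o,k^{-1}]$ have the same law, $\|T\|_\tau=\|T^*\|_\tau$. Multiplication by a stationary orthogonal operator, on either side, therefore preserves this norm.

A random closed subspace is stationary if its orthogonal projection $\Pi$ is. Its *dimension* is $\tau(\Pi)$. This dimension is monotone under inclusion, additive on orthogonal sums, and zero only if the subspace is a.s. trivial.

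The partial isometry $V$ in the polar decomposition of a stationary operator $T$ is stationary, being the strong limit of $T(T^*T+\varepsilon\,\mathrm{Id})^{-1/2}$. From $\tau(V^*V)=\tau(VV^*)$ we obtain
$$\dim(\ker T)^\perp=\dim\overline{\operatorname{ran}T}.\tag{2}$$

For the rest of this section, each cell contains $J<\infty$ atoms, and $i,j$ range over $\Gamma\times\{1,\dots,J\}$. For a stationary random set $S$ of atoms, $|S|$ denotes the expected number of its elements in the cell $o$. Thus $\dim\ell_2(S)=|S|$. We identify an $\mathbb R^J$-valued field $u$ with a diagonal matrix and write $\|u\|_\tau^2=\mathbb E|u[o]|^2$.

The next lemma will let us pass to the limit in the constraints.

**Lemma 3.** *Let $v_n[k]$ be random vectors such that $v_n[k]\to v[k]$ in probability for each $k\in\Gamma$. If $\mathbb E|v_n[k]|\le\alpha[k]$ for some $\alpha\in\ell_1(\Gamma)$, then $\sum_kv_n[k]\to\sum_kv[k]$ in probability.*

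*Proof:* Fatou's lemma gives $\mathbb E|v[k]|\le\alpha[k]$. Outside a large finite set of cells, all the sums are uniformly small in mean. The remaining finite sums converge in probability. ∎

### B. Weighted Projections

**Lemma 4.** *Let $G$ be summable, let $S$ be a stationary set of atoms, and let $\mathcal K=\ker G\cap\ell_2(S)$. To each square-integrable stationary field $u$ one can assign a stationary orthogonal projection $P(u)$, measurable with respect to $(\mathcal K,u)$ and with range in $\ell_2(S)$, such that*
$$\|P(u)-P(v)\|_\tau\le\|u-v\|_\tau,\qquad\tau(P(u))=\dim\mathcal K.\tag{3}$$
*If the field $e^u$ is integrable, then moreover*
$$\sum_iG[m,i]\,e^{u[i]}P(u)[i,j]=0\quad\text{for all }m,j.\tag{4}$$

*Proof:* For bounded $u$, let $P(u)$ be the orthogonal projection onto $e^{-u}\mathcal K$. Then (4) is immediate. The trace identity follows from (2) applied to $e^{-u}\Pi$, where $\Pi$ projects onto $\mathcal K$.

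Let $u,v$ be bounded. Put $D=v-u$, $T_t=e^{-u-tD}$, and $P_t=P(u+tD)$. The formula
$$P_t=T_t\Pi\,(\Pi T_t^2\Pi+\mathrm{Id}-\Pi)^{-1}\,\Pi T_t$$
shows that $P_t$ is continuously differentiable in operator norm. Differentiating $(\mathrm{Id}-P_t)T_t\Pi=0$, and using $\operatorname{ran}(T_t\Pi)=\operatorname{ran}P_t$, gives
$$\dot P_tP_t=-(\mathrm{Id}-P_t)DP_t.$$
Since $\dot P_t=\dot P_tP_t+(\dot P_tP_t)^*$, it follows that
$$\dot P_t=-(\mathrm{Id}-P_t)DP_t-P_tD(\mathrm{Id}-P_t)=\tfrac12(O_tDO_t-D),$$
where $O_t=2P_t-\mathrm{Id}$ is orthogonal. Hence $\|\dot P_t\|_\tau\le\|D\|_\tau$. Integration over $[0,1]$ proves (3) for bounded fields.

For general $u$, let $u_n$ be its truncation to $[-n,n]$. The sequence $P(u_n)$ is Cauchy for $\|\cdot\|_\tau$. Along a subsequence, all its columns converge a.s. in $\ell_2$. These projections therefore converge strongly to an orthogonal projection, which we call $P(u)$. The range condition and (3) pass to the limit. So does (4), by dominated convergence, because $\sum_i|G[m,i]|(1+e^{u[i]})$ is a.s. finite. ∎

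### C. Reduction to Independent Atoms

The following theorem replaces the linear-dependence argument of the finite theory.

**Theorem 5 (Stationary Basic Solutions).** *Assume the following:*

- *$G$ is a summable matrix and $a\ge0$ is an integrable stationary field;*
- *both are measurable with respect to a σ-field $\mathcal F$ that the action maps onto itself;*
- *the space carries a stationary family of independent standard Brownian motions, countably infinitely many per cell, independent of $\mathcal F$.*

*Then there is a stationary field $a'\ge0$, measurable with respect to $\mathcal F$ and these motions, such that*
$$Ga'=Ga,\qquad\mathbb E[a'\mid\mathcal F]\le a,\qquad\ker G\cap\ell_2(\operatorname{supp}a')=\{0\}.$$

*Proof:* Steps 1–3 describe one round of the construction, and Step 4 iterates it. Fix $\varepsilon\in(0,1]$ and set
$$S=\{i:\varepsilon\le a[i]\le1/\varepsilon\},\qquad\mathcal K=\ker G\cap\ell_2(S).$$
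Let $P$ be given by Lemma 4, and assign one Brownian motion $W[i]$ to each atom in a stationary way. We use the filtration generated by $\mathcal F$ and these motions.

*Step 1: The diffusion.* Let $u_0=\log a$ on $S$ and $u_0=0$ elsewhere. Consider the equation
$$u_t[i]=u_0[i]+\sum_j\int_0^tP(u_r)[i,j]\,dW_r[j]-\frac12\int_0^tP(u_r)[i,i]\,dr.\tag{5}$$
Its right side defines a map $\Psi$ on adapted, mean-square continuous paths of square-integrable stationary fields. This map preserves stationarity, because the integrals are mean-square limits of Riemann sums. Itô's isometry and (3) give
$$\|\Psi(u)_t-\Psi(v)_t\|_\tau^2\le(2+t/2)\int_0^t\|u_r-v_r\|_\tau^2\,dr.$$
Picard iteration thus yields an adapted stationary solution for all $t\ge0$.

Write $X_t[i]$ for the stochastic integral term in (5). It is a continuous martingale. Since $P(u_r)$ is an orthogonal projection, its quadratic variation is
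$$q_t[i]=\int_0^tP(u_r)[i,i]\,dr\le t.$$
Define the nonnegative martingales
$$a_t[i]=a[i]\exp\big(X_t[i]-q_t[i]/2\big).\tag{6}$$
On $S$ we have $a_t[i]=e^{u_t[i]}$. Off $S$, row $i$ of $P$ vanishes and $a_t[i]=a[i]$.

*Step 2: Conservation of the constraints.* In both cases, Itô's formula gives
$$a_t[i]-a[i]=\sum_j\int_0^te^{u_r[i]}P(u_r)[i,j]\,dW_r[j].\tag{7}$$
The process $\exp(2X_r[i]-2q_r[i])$ is a supermartingale and $q_r[i]\le r$, so $\mathbb Ee^{2u_r[i]}\le\varepsilon^{-2}e^r$. The integrands in (7) are therefore bounded in the norm of Itô's isometry, uniformly in $i$.

Because $G$ is summable and $\mathcal F$-measurable, we may multiply (7) by $G[m,i]$ and sum over $i$ under the integral. The resulting integrand vanishes by (4). Hence $Ga_t=Ga$.

By martingale convergence, $a_t$ tends a.s., coordinate by coordinate, to a stationary field $a^+\ge0$. Fatou's lemma and Lemma 3 give
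$$\mathbb E[a^+\mid\mathcal F]\le a,\qquad Ga^+=Ga.\tag{8}$$

*Step 3: Elimination of atoms.* On the event $\{q_\infty[i]=\infty\}$, the strong law for continuous martingales gives $X_t[i]/q_t[i]\to0$ [17, Ch. V]. On that event, $i\in S$ and, by (6), $a^+[i]=0$.

By (3), for every $t>0$,
$$\dim\mathcal K=\mathbb E\sum_{i\text{ in cell }o}\frac{q_t[i]}t.$$
Each summand is at most 1, and it tends to 0 when $q_\infty[i]<\infty$. Letting $t\to\infty$ gives $\dim\mathcal K\le|\{i:q_\infty[i]=\infty\}|$. Since $\operatorname{supp}a^+\subset\operatorname{supp}a$, we conclude that
$$|\operatorname{supp}a^+|\le|\operatorname{supp}a|-\dim\mathcal K.\tag{9}$$

*Step 4: Iteration.* Start from $a^{(0)}=a$. Obtain $a^{(n)}$ from $a^{(n-1)}$ by one round with $\varepsilon=1/n$ and fresh Brownian motions. Denote the corresponding set and subspace by $S_n$ and $\mathcal K_n$. By (9), $\sum_n\dim\mathcal K_n\le J$.

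By (8), each coordinate of $a^{(n)}$ is a nonnegative supermartingale. The limit $a'$ satisfies $\mathbb E[a'\mid\mathcal F]\le a$ and, by Lemma 3, $Ga'=Ga$.

Put $S'=\operatorname{supp}a'$ and $\mathcal K'=\ker G\cap\ell_2(S')$. Every $i\in S'$ belongs to $S_n$ for all large $n$, so $|S'\setminus S_n|\to0$. Apply (2) to the operator that projects onto $\mathcal K'$ and then restricts to $S'\setminus S_n$. This gives
$$\dim\mathcal K'\le\dim\big(\mathcal K'\cap\ell_2(S_n)\big)+|S'\setminus S_n|\le\dim\mathcal K_n+|S'\setminus S_n|.$$
The right side tends to zero, so $\mathcal K'=\{0\}$. ∎

## IV. Analysis for General Dictionaries

### A. Notation

The data now live on a standard probability space $(\Omega,\mathbb P)$ on which $\Gamma$ acts ergodically and preserves the measure. The atoms of one cell are indexed by a standard Borel space $\mathcal D$. We write $\mathcal M(\mathcal D)$ for the finite signed measures on $\mathcal D$, with the total-variation norm. In particular, $\mathcal M(\mathbb Z)=\ell_1(\mathbb Z)$.

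A *signal* is a pair $x=(w,b)$ of stationary fields on $\Omega$, with $w[k]\in\mathcal M(\mathcal D)$, $b[k]\in\mathbb R^{N_0}$, and $\mathbb E(\|w[o]\|+|b[o]|)<\infty$. Its cost and its measurements are
$$R(x)=\mathbb E\|w[o]\|,$$
$$(\mathrm Hx)[m]=\sum_k\int_{\mathcal D}A[m,k]\,dw[k]+\sum_kB[m,k]\,b[k]\ \in\mathbb R^M.$$
We abbreviate the latter as $\mathrm Hx=Aw+Bb$. The kernel $A[m,k](s)$ is jointly measurable in $(\omega,s)$. We call it summable if it satisfies Definition 2 uniformly in $s$.

A *dither* is a family $\xi=(\xi[k])_{k\in\Gamma}$ of i.i.d. uniform variables on $[0,1]$, independent of $\omega$. The group acts on it by shifts. A *dithered signal* is a signal defined on $\Omega\times[0,1]^\Gamma$. It is feasible for a set $\mathcal C$ of fields on $\Omega$ if its measurements coincide a.s. with an element of $\mathcal C$.

**Definition 6 (Rates).** Let $K[k]$ be the number of atoms of $w[k]$ if this measure is a finite sum of Dirac masses, and $K[k]=\infty$ otherwise. The *rate of innovation* of a dithered signal is
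$$\kappa(x)=\mathbb E\big[K[o]\mid\mathcal I\big],$$
where $\mathcal I$ is the σ-field of invariant events of $\Omega\times[0,1]^\Gamma$.

The *rank per cell* $M_{\rm eff}$ is the infimum of $\tau(\Pi)$ over the stationary orthogonal projections $\Pi$, defined on $\Omega$, whose range a.s. contains every column $A[\cdot,k](s)$ and every column of $B$.

The choice $\Pi=\mathrm{Id}$ shows that $M_{\rm eff}\le M$. For $\Gamma=\mathbb Z^d$, the ergodic theorem identifies $\kappa(x)$ with the a.s. limit of the number of atoms per cell in growing cubes. For $\Gamma=\{o\}$, every event is invariant and $\kappa(x)$ is the number of atoms itself.

### B. Stationary Representer Theorem

**Theorem 7 (Stationary Problem With ℓ₁ Regularization).** *Assume the following:*

- *$A$ and $B$ are summable;*
- *there is a summable matrix $B^-$ with $B^-B=\mathrm{Id}$ (well-posedness, void if $N_0=0$);*
- *$\mathcal C$ is a convex set of stationary $\mathbb R^M$-valued fields on $\Omega$ that is bounded in mean, closed under convergence in probability, and contains the measurements of some signal.*

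*Let $\mathcal V$ be the convex set of signals that solve*
$$\min_xR(x)\quad\text{s.t.}\quad\mathrm Hx\in\mathcal C.\tag{10}$$
*Then the following statements hold.*

1. *For every signal $x_0$, there is a dithered signal $x=(w,b)$ with $\mathrm Hx=\mathrm Hx_0$ and $R(x)\le R(x_0)$ such that, almost surely,*
$$w[k]=\sum_{n=1}^{K[k]}a_{k,n}\,\delta_{s_{k,n}}\ \text{ for all }k,\qquad\kappa(x)\le M_{\rm eff}-N_0\le M-N_0.\tag{11}$$
2. *Dither does not lower the infimum in (10). The set $\mathcal V$ consists exactly of the averages $\mathbb E[x\mid\omega]$ of the optimal dithered signals $x$ that satisfy (11).*
3. *If $\mathcal D$ is a locally compact, second-countable Hausdorff space, and each $A[m,k]$ is a.s. continuous and vanishes at infinity, then $\mathcal V$ is nonempty.*

*Proof:* Statement 3 is proved in Appendix B. Let $x_0=(w_0,b_0)$, $z=\mathrm Hx_0$, and $F=\mathrm{Id}-BB^-$. Note that $FB=0$.

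*Step 1: Reduction to positive measures.* By Kuratowski's isomorphism theorem, we may regard $Y=\mathcal D\times\{\pm1\}$ as a Borel subset of the Cantor space $\mathcal Z=\{0,1\}^{\mathbb N}$. Let $\mu_0[k]$ be the positive measure that equals $w_0[k]^\pm$ on $\mathcal D\times\{\pm1\}$. Extend the kernel by $A[m,k](s,\pm1)=\pm A[m,k](s)$, and by zero off $Y$. Then
$$FA\mu_0=Fz,\qquad\mathbb E\,\mu_0[o](\mathcal Z)=R(x_0).$$

Let $\mathcal P_n$ be the partition of $\mathcal Z$ according to the first $n$ digits. Use one fixed measurable map to split each $\xi[k]$ into independent Brownian motions, infinitely many for each level $n$. Let $\mathcal F_n$ be generated by $\omega$ and the motions of the first $n$ levels.

*Step 2: Successive refinement.* Suppose that $\mu_{n-1}$ has been constructed. For $Z\in\mathcal P_n$, set
$$a[k,Z]=\mu_{n-1}[k](Z),\qquad A_n[m,(k,Z)]=\frac1{a[k,Z]}\int_ZA[m,k]\,d\mu_{n-1}[k],$$
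with the convention $0/0=0$. The matrix $A_n$ is summable and has $2^n$ atoms per cell.

Apply Theorem 5 to $G=FA_n$, $a$, and $\mathcal F_{n-1}$, using the motions of level $n$, to obtain $a'$. Define $\mu_n[k]$ by multiplying $\mu_{n-1}[k]$ on each $Z$ by $a'[k,Z]/a[k,Z]$. Since $A\mu_{n-1}=A_na$ and $A\mu_n=A_na'$, we have
$$FA\mu_n=Fz,\qquad\mathbb E\big[\mu_n[k]\mid\mathcal F_{n-1}\big]\le\mu_{n-1}[k].\tag{12}$$

*Step 3: Counting.* Let $K_n[k]$ be the number of sets in $\mathcal P_n$ charged by $\mu_n[k]$. Consider the operator
$$T(v,c)=A_nv+Bc\quad\text{on}\quad\ell_2(\operatorname{supp}a')\oplus\ell_2(\Gamma;\mathbb R^{N_0}).$$
If $T(v,c)=0$, then $FA_nv=0$. Theorem 5 gives $v=0$, and then $c=B^-Bc=0$. Thus $T$ is injective.

Let $\Pi$ be any projection allowed in Definition 6. The columns of $A_n$ are signed averages of columns of $A$, so $\operatorname{ran}T\subset\operatorname{ran}\Pi$. For an invariant event $\mathcal E$, applying (2) to $1_{\mathcal E}T$ yields
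$$\mathbb E\big[1_{\mathcal E}(K_n[o]+N_0)\big]\le\mathbb E\big[1_{\mathcal E}\operatorname{tr}\Pi[o,o]\big]=\mathbb P(\mathcal E)\,\tau(\Pi).$$
The equality holds because $\Pi$ depends only on $\omega$, while $\mathbb P(\mathcal E\mid\omega)$ is invariant and hence constant by ergodicity. Taking the infimum over $\Pi$ gives
$$\mathbb E\big[K_n[o]\mid\mathcal I\big]\le M_{\rm eff}-N_0.\tag{13}$$

*Step 4: The limit is atomic.* There are countably many clopen sets $Z\subset\mathcal Z$. For each of them, $\mu_n[k](Z)$ is a nonnegative supermartingale and converges a.s. The limits are finitely additive. By compactness of $\mathcal Z$, they define a finite measure $\mu[k]$.

Fatou's lemma gives
$$\mathbb E\big[\mu[k]\mid\omega\big]\le\mu_0[k]\tag{14}$$
on clopen sets, and therefore on all Borel sets. In particular, $\mu[k]$ is carried by $Y$.

A set of $\mathcal P_n$ that is null for $\mu_n[k]$ remains null for $\mu[k]$. Since the partitions separate points, the support of $\mu[k]$ has at most $\liminf_nK_n[k]$ elements. By (13) and the conditional Fatou lemma, the field
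$$w[k]=\mu[k](\,\cdot\times\{+1\})-\mu[k](\,\cdot\times\{-1\})$$
satisfies (11).

*Step 5: The limit is consistent.* Fix $k$, and let $\nu$ be the finite measure $\mathbb P(d\omega)\,\mu_0[k](\omega,dy)$ on $\Omega\times\mathcal Z$. The functions
$$\varphi(\omega,y)=\sum_{Z\in\mathcal P_l}c_Z(\omega)1_Z(y),\qquad l\ge1,$$
with bounded coefficients are dense in $L_1(\nu)$. For each of them, $\int\varphi\,d\mu_n[k]\to\int\varphi\,d\mu[k]$ a.s.

By (12) and (14), replacing $A[o,k]$ by $\varphi$ changes its integral against any $\mu_n[k]$, or against $\mu[k]$, by at most $\|A[o,k]-\varphi\|_{L_1(\nu)}$ in mean. It follows that
$$\int A[o,k]\,d\mu_n[k]\to\int A[o,k]\,d\mu[k]\quad\text{in probability}.$$
Two applications of Lemma 3, one for $A$ and one for $F$, now give $FAw=FA\mu=Fz$.

Set $b=B^-(z-Aw)$. Then
$$\mathrm Hx=FAw+BB^-z=z,\qquad R(x)\le\mathbb E\,\mu[o](\mathcal Z)\le R(x_0).\tag{15}$$
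This proves Statement 1.

*Step 6: Optimal signals.* If a dithered signal is feasible, then its average over the dither is a signal with the same measurements and no greater cost. Dither therefore does not lower the infimum, and the average of an optimal dithered signal belongs to $\mathcal V$.

Conversely, let $x_0\in\mathcal V$. Both inequalities in (15) must then be equalities, so $x$ is optimal. The two sides of (14) have the same expected total mass and hence coincide. Consequently,
$$\mathbb E[w\mid\omega]=w_0,\qquad\mathbb E[b\mid\omega]=B^-(z-Aw_0)=b_0.$$
This proves Statement 2. ∎

For integrable data $y$, admissible constraints include exact interpolation, a pointwise tolerance $|z[m]-y[m]|\le\sigma$, and a mean-square tolerance $\mathbb E|z[o]-y[o]|^2\le\sigma^2$. Statement 2 also applies to any minimizer $x_0$ of a penalized problem, by taking $\mathcal C=\{\mathrm Hx_0\}$.

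We next verify that Theorem 7 contains [1, Theorem 19], with the count of [4], [6] and the proviso on existence from Section II-A.

**Corollary 8 (One Cell).** *Suppose that (1) is feasible, with $A$ bounded and $B$ injective. Every extreme point of its solution set has at most $M-N_0$ atoms. If $A(s)\to0$ as $|s|\to\infty$, the solution set is nonempty and weak\*-compact.*

*Proof:* Take $\Gamma=\{o\}$, $\mathcal D=\mathbb Z$, and $\Omega$ a point. Let $x_0$ be extreme, and write $x_0=\mathbb Ex$ as in Statement 2. Almost every realization of $x$ is a solution with at most $M-N_0$ atoms.

For any event of probability in $(0,1)$, the means of $x$ on that event and on its complement are solutions. Since $x_0$ is a proper convex combination of them, both equal $x_0$. Hence $x=x_0$ a.s.

If $A$ vanishes at infinity, Statement 3 gives existence. The solution set is bounded and weak\*-closed, so it is weak\*-compact. ∎

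### C. Sharpness of the Bound

For convolution systems, the bound is attained by every system and not only by special ones. We write $\widehat T$ for the Fourier symbol of $T$ and integrate with respect to the normalized measure on the torus. The argument is a small-ball version of the link between spectral rank and information dimension for Gaussian processes [18].

**Proposition 9 (Gaussian Data).** *In Theorem 7, let $\Gamma=\mathbb Z^d$ with $d\ge1$, let $\mathcal D$ have $J<\infty$ elements, and let $A,B,B^-$ be deterministic. Let $x_0=(\Phi g,b_0)$, where $g$ is standard white Gaussian noise in $\mathbb R^J$, and $\Phi$ is deterministic and summable with $\det\widehat\Phi\ne0$ almost everywhere. Then every dithered signal with $\mathrm Hx=\mathrm Hx_0$ satisfies*
$$\kappa(x)\ge r:=\int\operatorname{rank}[\widehat A\ \ \widehat B]-N_0.$$
*Moreover, $r=M_{\rm eff}-N_0$.*

*Proof:* Put $G=FA$ and $T=G\Phi$, so that $Gw=Tg$. Since $\ker\widehat F=\operatorname{ran}\widehat B$, we have $\int\operatorname{rank}\widehat T=r$. The product of an ergodic action with a Bernoulli shift is ergodic, so $\kappa=\kappa(x)$ is constant. Suppose that $\kappa+4\varepsilon<r$ for some $\varepsilon\in(0,1)$.

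Let $\Lambda$ be a cube of $N$ cells, and let $T_\Lambda,G_\Lambda$ be the block-circulant periodizations of $T,G$. The singular values of $T_\Lambda$ are those of $\widehat T$ on a uniform frequency grid. As $\widehat T$ is continuous, there is a $\sigma>0$ such that at least $(r-\varepsilon)N$ of them exceed $\sigma$ for all large cubes.

Periodization changes only the terms that cross the boundary of $\Lambda$. By summability and stationarity, the error $e=T_\Lambda g_\Lambda-G_\Lambda w_\Lambda$ satisfies $\mathbb E\|e\|_1=o(N)$.

Fix $\eta\in(0,\varepsilon)$. With probability tending to one, $\|e\|_1\le\eta^2N$ and $w_\Lambda$ has at most $(\kappa+\varepsilon)N$ nonzero entries. On this event, at most $\eta N$ entries of $e$ exceed $\eta$ in modulus, and the others have Euclidean norm at most $\eta\sqrt N$. Thus $T_\Lambda g_\Lambda$ lies within $\eta\sqrt N$ of a subspace spanned by at most $(\kappa+2\varepsilon)N$ vectors, each a column of $G_\Lambda$ or a coordinate vector. There are at most $2^{(J+M)N}$ such subspaces, and they are deterministic.

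Fix one of them and project $T_\Lambda$ onto its orthogonal complement. By interlacing, at least $q=\lceil\varepsilon N\rceil$ singular values still exceed $\sigma$. The Chernoff bound $\mathbb P(\chi_q^2\le tq)\le(3t)^{q/2}$, for $0<t<1/3$, shows that the probability of the event above is at most
$$2^{(J+M)N}\left(\frac{3\eta^2}{\varepsilon\sigma^2}\right)^{\varepsilon N/2}$$
when $\eta$ is small. For sufficiently small $\eta$ this tends to zero, a contradiction. Hence $\kappa(x)\ge r$.

Statement 1 of Theorem 7 now gives $r\le M_{\rm eff}-N_0$. For the reverse inequality, use in Definition 6 the operator whose symbol is the orthogonal projection onto $\operatorname{ran}[\widehat A\ \ \widehat B]$. ∎

### D. Connection With Splines

A regularization operator is incorporated by treating the relation $w=\mathrm Lf$ as additional measurements. In both corollaries below, $\mathcal C$ is a feasible set of scalar fields with the properties required in Theorem 7.

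We begin with sequences on $\mathbb Z^d$. Fix an integer $Q\ge1$ and let $\mathcal D=\{0,\dots,Q-1\}^d$. We optimize over random sequences $f$ whose blocks $(f[Qk+s])_{s\in\mathcal D}$ form an integrable stationary field.

**Corollary 10 (Discrete Splines).** *Let $l,h\in\ell_1(\mathbb Z^d)$. Suppose that $\widehat l$ has no zero on the torus except possibly at the origin, in which case $\widehat h(0)\ne0$. Let $\gamma$ be the normalized measure of $\Sigma=\{Q\theta:\widehat h(\theta)\ne0\}$. Then the problem*
$$\min_f\sum_{s\in\mathcal D}\mathbb E|(l*f)[s]|\quad\text{s.t.}\quad\big((h*f)[Qm]\big)_m\in\mathcal C$$
*has solutions. Each is the average of a dithered solution for which $\operatorname{supp}(l*f)$ has density at most $\gamma/Q^d$. For exact measurements of white Gaussian noise, no feasible sequence has a smaller density.*

*Proof:* Let $N_0=Q^d$ and $M=Q^d+1$, and let $b$ consist of the blocks of $f$. Use the operator
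$$\mathrm H(w,f)=\big(w-l*f,\ (h*f)[Q\,\cdot]\big)$$
with the constraint set $\{0\}\times\mathcal C$.

Up to invertible changes of coordinates, $\widehat B$ consists of the diagonal matrix $(\widehat l(\theta))$ and the row $(\widehat h(\theta))$, where $\theta$ runs through one class of $Q^d$ aliased frequencies. It is injective by hypothesis. Wiener's lemma then shows that $B^-=(B^*B)^{-1}B^*$ is summable.

The symbol of H has rank $Q^d+1_\Sigma$, so projecting onto its range gives $M_{\rm eff}-N_0\le\gamma$. Theorem 7 yields existence and the upper bound. The lower bound is Proposition 9, with $\Phi$ the block form of convolution by $l$. ∎

The quantity $\gamma/Q^d$ is at most the sampling density $Q^{-d}$. It is also at most the normalized measure of $\{\widehat h\ne0\}$. The density of knots is thus bounded both by the sampling rate and by the bandwidth. The corollary covers the identity, finite differences of any order on $\mathbb Z$, and powers of the discrete Laplacian. It also covers the filter of Proposition 1.

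The dither cannot be omitted in general. Take $\Omega$ a point, $Q=1$, $l=\delta$, and constant data equal to 1. Choose $h$ with $\widehat h(0)=1$ and $\gamma<1$. The only feasible undithered signal is then $f\equiv1$, whose support has density 1.

We turn to the continuous domain. For $n\ge1$, we optimize over random functions $f$ on $\mathbb R$ that are stationary under integer shifts. We require that $\mathbb E\int_0^1|f|<\infty$ and that $\mathrm D^nf$ be a locally finite measure with $\mathbb E|\mathrm D^nf|([0,1))<\infty$.

**Corollary 11 (Polynomial Splines).** *Let $h\in L_1(\mathbb R)$ with $\int h\ne0$. Then the problem*
$$\min_f\ \mathbb E|\mathrm D^nf|([0,1))\quad\text{s.t.}\quad\big((h*f)(m)\big)_{m\in\mathbb Z}\in\mathcal C$$
*has solutions. Each is the average of a dithered solution that is a spline of degree at most $n-1$, with a locally finite set of knots of density at most one.*

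*Proof:* Take $\mathcal D=[0,1]$ and $N_0=n$. For $0<t<1$, write
$$f(k+t)=\sum_{j=0}^{n-1}b_j[k]\frac{t^j}{j!}+\int_{[0,t]}\frac{(t-s)^{n-1}}{(n-1)!}\,w[k](ds).\tag{16}$$
For $0\le j<n$, impose the matching conditions
$$b_j[k+1]-\sum_{i=j}^{n-1}\frac{b_i[k]}{(i-j)!}-\int_{[0,1]}\frac{(1-s)^{n-1-j}}{(n-1-j)!}\,w[k](ds)=0.\tag{17}$$
Under (17), $\mathrm D^nf$ is the sum of the measures $w[k]$ translated by $k$. The cost of $f$ is therefore at most $R(w,b)$.

Conversely, Taylor's formula represents every admissible $f$ in this way with equal cost. One takes $b_j[k]=f^{(j)}(k^-)$ and lets $w[k]$ be the translated restriction of $\mathrm D^nf$ to $[k,k+1)$. The field $b$ is integrable by (16) and the equivalence of norms on polynomials of degree less than $n$. Hence (16) maps the minimizers in $(w,b)$ onto the minimizers in $f$.

The conditions (17) and the sample $(h*f)(m)$ give $M=n+1$ measurements per cell. Their kernels are continuous in $s$, and they are summable because $h\in L_1(\mathbb R)$.

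The first $n$ rows of $\widehat B(\theta)$ form a triangular matrix with diagonal entries $e^{\mathrm i\theta}-1$. This matrix is singular only at $\theta=0$, where its kernel is spanned by $(1,0,\dots,0)$. The last row maps that vector to $\int h\ne0$. Wiener's lemma again gives a summable left inverse, and Theorem 7 applies with $M-N_0=1$. ∎

## V. Conclusion

The counting principle behind ℓ₁ regularization extends to infinitely many measurements when the data are stationary and the kernel is summable and well posed. Atoms and measurements are then counted per cell, and every solution is an average of exact solutions that obey the count. For convolution systems with finitely many atoms per cell, the resulting rate is the best possible.

Two questions remain open. We do not know when the dither can be dispensed with for data that are themselves random. Our construction also involves infinite limits, and it does not provide an algorithm with a bounded window.

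## Appendix A: Proof of Proposition 1

The sequence $c$ is even and $Q$-periodic, so $\sum_mh[Qm-n]=1$ for every $n$. Summing the constraints over $m$ shows that each feasible $f$ satisfies $\sum_nf[n]=\|f_0\|_{\ell_1}$. The minimizers are therefore exactly the nonnegative feasible sequences.

To such a sequence, associate the positive measure
$$\nu_f=\sum_n\frac{f[n]e^{-n^2}}{c[n]}\,\delta_{e^{2Qn}}.$$
Its moment of order $m\ge0$ equals $e^{Q^2m^2}(h*f)[Qm]$. Thus $\nu_f$ and $\nu_{f_0}$ have the same moments.

The decay of $f_0$ gives $\int e^{|t|}\,d\nu_{f_0}(t)<\infty$. A positive measure with this property is determined by its moments [19, Theorem 30.1]. Hence $f=f_0$. ∎

## Appendix B: Existence of Minimizers

We use Komlós' theorem [20]: an $L_1$-bounded sequence of random variables has a subsequence all of whose further subsequences have Cesàro means converging a.s. to one integrable limit. By a diagonal argument, it applies to countably many such sequences at once.

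Let $x_n=(w_n,b_n)$ be a minimizing sequence for (10), and let $\beta$ be the infimum. Since $\mathcal C$ is bounded in mean, so is $b_n=B^-(\mathrm Hx_n-Aw_n)$.

Choose a dense sequence $(\varphi_j)$ in $C_0(\mathcal D)$. Apply Komlós' theorem to $\|w_n[o]\|$, to the components of $b_n[o]$, and to all the integrals $\int\varphi_j\,dw_n[o]$. By convexity, the resulting Cesàro means $\bar x_n$ are feasible and satisfy $R(\bar x_n)\to\beta$.

Almost surely, the measures $\bar w_n[o]$ are bounded and their integrals against every $\varphi_j$ converge. They therefore converge weak\* to a measure $w[o]$. Likewise, $\bar b_n[o]\to b[o]$. By stationarity, the same holds in every cell. Weak\* lower semicontinuity of the norm and Fatou's lemma show that $x=(w,b)$ is a signal with $R(x)\le\beta$.

Since $A[o,k]\in C_0(\mathcal D;\mathbb R^M)$, each term of $(\mathrm H\bar x_n)[o]$ converges a.s. to the corresponding term of $(\mathrm Hx)[o]$. Lemma 3 gives $\mathrm H\bar x_n\to\mathrm Hx$ in probability. Thus $\mathrm Hx\in\mathcal C$ and $x\in\mathcal V$. ∎
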